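# Tie-Breaking in Optimal Probabilistic Answer Set Programming: Tight Bounds for Program-Specific Weak Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimal Probabilistic Answer Set Programming, weak constraints narrow the probability interval that the credal semantics gives to a query. We determine what it takes for them to reproduce the uniform semantics of smProbLog on all queries at once. A *tie-breaker* adds fresh probabilistic facts and ground, aggregate-free weak constraints with distinct tuples. It may be designed for the given program and may inspect all its atoms, including its probabilistic facts. Suppose that $n$ atoms distinguish the answer sets of each world. We prove that the optimal worst-case width of the weak constraints for error $\varepsilon$ is $\Theta(\sqrt{n\log(1/\varepsilon)})$, for all $2^{-n}\le\varepsilon\le1/2$. The lower bound holds for explicit normal programs of size $\mathrm{poly}(n,1/\varepsilon)$, which also require $2^{\Omega(\sqrt{n\log(1/\varepsilon)})}$ weak constraints. For fixed error and $m$ additional freely chosen atoms, the optimal width is $\Theta(1+\sqrt n/2^m)$.

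**Keywords:** Probabilistic Answer Set Programming, Weak Constraints, Succinctness, Polynomial Threshold Functions

## 1 Introduction

Answer Set Programming (ASP) describes the solutions of a problem as the answer sets of a logic program. Probabilistic ASP (PASP) adds independent probabilistic facts, each selection of which yields a program called a world. Semantics differ in how they divide the probability of a world among its answer sets. The credal semantics leaves the division open (Cozman and Mauá 2020), whereas smProbLog divides it equally (Totis et al. 2023).

Azzolini et al. (2026) introduced *optimal* PASP, in which only the answer sets preferred by a set of weak constraints count. They showed that weak constraints can only narrow the credal interval of a query, and that one weak constraint collapses it to either endpoint. Weak constraints are thus a language for choosing a semantics inside the credal set. The natural test of this language is the equal division: can optimization take the place of counting?

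We keep the rules of a program and add probabilistic facts and weak constraints, the latter ground, aggregate-free and with distinct tuples. The designer knows the program, and the weak constraints can read the world. A lower bound must therefore exclude random costs that adapt to the set of solutions at hand.

We prove matching bounds on the *width*, that is, the number of body literals other than those on the new probabilistic facts. If $n$ atoms distinguish the answer sets of each world, the worst-case width for error $\varepsilon\in[2^{-n},1/2]$ is $\Theta(\sqrt{n\log(1/\varepsilon)})$. For fixed error, $m$ additional free atoms reduce it to $\Theta(1+\sqrt n/2^m)$, so $\frac12\log n\pm O(1)$ such atoms are necessary and sufficient for constant width. The upper bounds ignore both the program and the world. In the worst case, knowing them saves only a constant factor.

The lower bound for sufficiently small $\varepsilon$ rests on a spectral lemma proved here and on classical results. The other lower bounds also use the recent proof of the asymptotic Gotsman–Linial conjecture (OpenAI 2026).

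Section 2 gives the background and Section 3 defines tie-breakers. Section 4 proves the matching bounds. Section 5 extends the lower bounds to auxiliary definitions and to programs of constant pathwidth. Section 6 discusses related work and Section 7 concludes.

## 2 Background

### 2.1 Optimal Probabilistic Answer Set Programming

All programs are ground. A PASP $\mathcal P$ consists of rules and independent probabilistic facts, which occur in no head. A selection $\sigma$ of these facts defines a world $w_\sigma$, whose set $AS(w_\sigma)$ of answer sets is assumed nonempty. We identify a query with the set $Q$ of answer sets that satisfy it. Its smProbLog probability is
$$P_{sm}(Q)=\sum_\sigma P(\sigma)\,\frac{|AS(w_\sigma)\cap Q|}{|AS(w_\sigma)|}.$$

A weak constraint has a body and a tuple that includes a weight and a level. When tuples are distinct, an answer set pays the weight of each weak constraint whose body it satisfies. Optimal answer sets minimize these payments lexicographically by level. Rescaling the weights reduces all levels to one. The lower probability $\underline P^*(Q)$ is the probability that all optimal answer sets satisfy $Q$, and the upper probability $\overline P^*(Q)$ is the probability that some optimal answer set does.

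### 2.2 Polynomials on the Boolean Cube

Let $\Omega=\{0,1\}^n$. Two points are *neighbors* if they differ in one coordinate. Polynomials are real and logarithms are binary. A *polynomial threshold function* (PTF) of degree $d$ is the sign of a polynomial of degree at most $d$, with $\mathrm{sgn}(0)=1$. Besides Hoeffding's inequality, we use four results, in which $C$ denotes an absolute constant.

**Fact 1** (Aspnes et al. 1994). If $g$ is a PTF of degree $d\ge1$ on $D$ uniform bits and $\chi$ is their $\pm1$ parity, then $|\mathbb E[g\chi]|\le Cd/\sqrt D$. Hence conditioning on the parity changes $\mathbb E g$ by at most this amount.

**Fact 2** (OpenAI 2026). A PTF of degree $d\ge1$ on $\Omega$ differs at a uniform point and a uniform neighbor of it with probability at most $8d/\sqrt n$.

**Fact 3** (Kolmogorov; see Ledoux and Talagrand 1991, Lemma 8.1). If $C\sqrt n\le\tau\le n/C$, a sum of $n$ independent uniform signs is at least $\tau$ with probability at least $\exp(-0.505\,\tau^2/n)$.

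**Fact 4** (Aspnes et al. 1994). Let $0<\delta<1/2$. For an unbounded fan-in AND/OR/NOT circuit of size $s\ge2$ and depth $d$, there is a random polynomial of degree at most $(C\log s\log(s/\delta))^d$ that equals the output on each fixed input with probability at least $1-\delta$.

## 3 Tie-Breakers

A PASP *has $n$ choice atoms* if there is a set $X$ of at most $n$ atoms such that distinct answer sets of the same world differ on $X$.

**Definition 1.** A *tie-breaker* $\Gamma$ for $\mathcal P$ with $m$ *extra atoms* consists of:

- finitely many fresh probabilistic facts;
- $m$ disjunctive facts $t_i;nt_i$ over fresh atoms;
- finitely many weak constraints with distinct tuples and arbitrary weights and levels, whose bodies are conjunctions of standard literals over all old and new atoms.

The *width* of a weak constraint is the number of its body literals that are not on fresh probabilistic facts. The width of $\Gamma$ is the largest such number. A weak constraint is *active* for a selection of the fresh facts if that selection does not falsify its body.

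**Definition 2.** $\Gamma$ is *$\varepsilon$-accurate* if $\underline P^*(Q)\ge P_{sm}(Q)-\varepsilon$ for every set $Q$ of answer sets of $\mathcal P$. Here $\underline P^*$ is computed in $\mathcal P\cup\Gamma$, ignoring the new atoms. It is *$\varepsilon$-accurate in every world* if this holds conditionally on each selection of $\mathcal P$.

Taking complements shows that both $\underline P^*(Q)$ and $\overline P^*(Q)$ are then within $\varepsilon$ of $P_{sm}(Q)$.

**Definition 3.** $\kappa(n,m,\varepsilon)$ is the least $k\ge1$ such that every PASP with $n$ choice atoms has an $\varepsilon$-accurate tie-breaker of width at most $k$ with $m$ extra atoms.

**Example 1.** Consider one world with answer sets $\emptyset$, $\{a\}$ and $\{a,b\}$. Let two fair coins give $a$ the weight $\pm2$ and $b$ the weight $\pm1$. The three answer sets are optimal with probabilities $1/2$, $1/4$ and $1/4$, so the result is biased.

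**Observation 1.** A program with one world has an exact tie-breaker of width 1: draw a uniform answer set and penalize each disagreement with it. The difficulty lies in serving all worlds with the same weak constraints.

## 4 Width of Tie-Breakers

Table 1 summarizes the results. We prove the lower bounds first, then the upper bounds, and combine them in Theorem 5.

*Table 1. Optimal worst-case width for programs with $n$ choice atoms.*

| Extra atoms | Error | Width | Lower bound | Upper bound |
|---|---|---|---|---|
| none | $2^{-n}\le\varepsilon\le1/2$ | $\Theta(\sqrt{n\log(1/\varepsilon)})$ | Theorems 1, 2 | Theorem 3 |
| $m$ | fixed $\varepsilon\in(0,1)$ | $\Theta(1+\sqrt n/2^m)$ | Theorem 1 | Theorem 4 |

In Sections 4.1–4.3 we assume that $n$ is a power of two. Rounding $n$ down affects only constants.

### 4.1 Hiding the World

A *sampler* is a circuit that maps a uniform seed $\omega\in\{0,1\}^\ell$ to points $Z_1,\dots,Z_r\in\Omega$, each of which is uniformly distributed. Let $S(\omega)=\{Z_1,\dots,Z_r\}$.

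Given a sampler and an integer $D$, we build a normal PASP $\mathcal H$. Its probabilistic facts $\sigma$ form $\ell$ blocks of $D$ fair coins. The block parities form a seed $\omega(\sigma)$. Take a circuit deciding whether $x\in S(\omega(\sigma))$, with negations only at the inputs and output gate $ok$. The rules are:
$$
\begin{array}{ll}
x_i\leftarrow not\ nx_i.\quad nx_i\leftarrow not\ x_i. & 1\le i\le n\\
g\leftarrow l_1,l_2. & \text{for each gate } g=l_1\wedge l_2\\
g\leftarrow l_1.\quad g\leftarrow l_2. & \text{for each gate } g=l_1\vee l_2\\
g\leftarrow ok. & \text{for each gate } g\\
ok\leftarrow not\ ok. &
\end{array}
$$

The last rule forces $ok$ into every answer set without supporting it. The other rules derive $ok$ exactly when the circuit accepts, and then derive every gate. Thus the answer sets of $w_\sigma$ correspond to the points of $S(\omega(\sigma))$, and all gate atoms are true in all of them. The program has $n$ choice atoms, and its size is polynomial in $D$ and the size of the sampler.

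Write $\xi\in\{0,1\}^m$ for the values of the extra atoms. A *random cost of degree $k\ge1$* is a random injective function $p(\sigma,x,\xi)$, drawn independently of the world, that has degree at most $k$ in $(\sigma,x)$ for each $\xi$. Let $x^*$ be the first component of the minimizer of $p(\sigma,\cdot,\cdot)$ on $S(\omega(\sigma))\times\{0,1\}^m$. The *error* of $p$ is the total variation distance between the law of $(\sigma,x^*)$ and $P_{sm}$.

Adding a sufficiently small generic linear function makes any polynomial injective and preserves its strict inequalities. We do this without further mention.

**Lemma 1.** *Let $\Gamma$ be $\varepsilon$-accurate for $\mathcal H$ and let $k\ge1$. Suppose that each selection of the fresh facts leaves at most $s$ active weak constraints of width greater than $k$. Then there is a random cost of degree $k$ with error at most $\varepsilon+rs2^{-k/2}$.*

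*Proof.* Draw the fresh facts. Replace gate atoms by true, and $nx_i,nt_i$ by the negations of $x_i,t_i$. Delete the weak constraints that still mention more than $k$ of the variables $(\sigma,x)$. The remaining cost $p$ has degree at most $k$ in these variables.

A deleted body mentions more than $k/2$ variables of $\sigma$ or more than $k/2$ variables of $x$. Both $\sigma$ and $Z_i$ are uniform, so its $(\sigma,x)$-literals hold at $(\sigma,Z_i)$ with probability at most $2^{-k/2}$. Except with probability $rs2^{-k/2}$, the minimizer of $p$ is therefore optimal for $\Gamma$. Hence $\Pr[(\sigma,x^*)\in Q]\ge\underline P^*(Q)-rs2^{-k/2}$ for every $Q$. ∎

For a random injective $f:\Omega\to\mathbb R$ that is *independent of the seed*, let $\mathrm{err}(f)$ be the average, over $\omega$, of the total variation distance between the law of $\arg\min_{S(\omega)}f$ and the uniform law on $S(\omega)$.

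**Lemma 2** (Hiding). *Let $k2^m\le n$ and $D\ge(C\ell r^2n^2/\delta)^2$. Suppose that $\mathcal H$ has a random cost of degree $k$ and error at most $\varepsilon$. Then $\mathrm{err}(f)\le\varepsilon+\delta$ for some random injective $f$ that is a minimum of $2^m$ polynomials of degree at most $k$.*

*Proof.* Put $f(x)=\min_\xi p(\sigma',x,\xi)$, where $\sigma'$ is an independent uniform selection.

Fix $p$, $\omega$ and $w\in S(\omega)\times\{0,1\}^m$. As a function of $\sigma$, the indicator that $w$ is the minimizer on this set is
$$\prod_{w'\ne w}\frac{1+\mathrm{sgn}(p(\sigma,w')-p(\sigma,w))}{2}.$$
None of the differences vanishes. Expanding the product thus gives an average of PTFs of degree at most $r2^mk\le rn$.

Condition the $\ell$ blocks, one at a time, on the parities prescribed by $\omega$. By Fact 1, each step changes the expectation by at most $Crn/\sqrt D$, whatever the other blocks are. There are at most $rn$ choices of $w$, so the law of the minimizer changes by at most $\delta$.

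Before conditioning, its first component is $\arg\min_{S(\omega)}f$. After conditioning, it is $x^*$ given $\omega$. The latter is within $\varepsilon$ of uniform on average over $\omega$, since the map $(\sigma,x)\mapsto(\omega(\sigma),x)$ does not increase total variation distance. ∎

### 4.2 Lower Bound with Extra Atoms

**Theorem 1** (Lower bound for fixed error). *For each $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $n$, some normal PASP of size $\mathrm{poly}(n)$ with $n$ choice atoms has the following property. If $k=\lfloor c\sqrt n/2^m\rfloor\ge1$, every $\varepsilon$-accurate tie-breaker with $m$ extra atoms has, for some selection, more than $c2^{k/2}$ active weak constraints of width greater than $k$.*

*Proof.* Let $q=\lceil8/(1-\varepsilon)\rceil$ and $c=1/(4q^3)$. The sampler draws independent uniform points $x,z_1,\dots,z_q$ and independent uniform neighbors $y_1,\dots,y_{q^2}$ of $x$. It outputs the $z_i$ and the $y_i$, so $r\le2q^2$. Choose $D$ as in Lemma 2 with $\delta=1/q$.

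Let $f$ be injective and a minimum of $2^m$ polynomials of degree at most $k$, and let $\theta=\min_i f(z_i)$. By symmetry, $\Pr[f(x)\le\theta]\le1/q+o(1)$. For fixed $\theta$, the condition $f\le\theta$ is a disjunction of $2^m$ PTFs. By Fact 2, the minimizer is therefore one of the $y_i$ with probability at most
$$\frac1q+o(1)+\frac{8q^22^mk}{\sqrt n}\le\frac3q+o(1).$$

The sampled points are distinct with probability $1-o(1)$, and then the uniform law gives the $y_i$ mass at least $1-1/q$. So every such random $f$ has $\mathrm{err}(f)>1-5/q$ for large $n$. By Lemma 2,
$$\text{every random cost of degree }k\text{ has error greater than }1-6/q\ge\varepsilon+2/q.\tag{1}$$
A tie-breaker violating the claim would give, by Lemma 1, error at most $\varepsilon+rc\le\varepsilon+1/q$. ∎

### 4.3 Lower Bound for Small Error

Fact 2 says nothing once the degree exceeds $\sqrt n$, so a different tool is needed. An injective $f:\Omega\to\mathbb R$ splits $\Omega$, by increasing value, into four *quartiles* of equal size. Call $x$ *unbalanced* if some quartile contains fewer than $n/8$ of its neighbors.

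**Lemma 3** (Unbalanced points). *There is a constant $C_0$ such that, if $C_0\sqrt n\le k\le n/C_0$, every injective polynomial of degree at most $k$ has at least $2^n\exp(-10^6k^2/n)$ unbalanced points.*

*Proof.* Let $E$ be the set of unbalanced points of $f$, and let $\tau=1000k$. Suppose that $|E|<2^n\exp(-\tau^2/n)$.

Let $A$ be the adjacency matrix of the cube. The parity of $d$ coordinates is an eigenvector with eigenvalue $n-2d$. So the span $V_\tau$ of the eigenvectors with eigenvalue at least $\tau$ consists of the polynomials of degree at most $(n-\tau)/2$. By Fact 3,
$$\dim V_\tau\ge2^n\exp(-0.505\,\tau^2/n).$$

*Claim.* For each quartile $R$ there is a subspace $L_R\subseteq\mathbb R^\Omega$ of codimension at most $3\cdot2^n\exp(-0.52\,\tau^2/n)$ such that
$$\|\mathbf 1_Rv\|\ge\|v\|/200\quad\text{for all }v\in L_R\cap V_{0.98\tau}\text{ that vanish on }E.$$

To prove it, let $B$ be the adjacency matrix of the subgraph induced by $\Omega\setminus(E\cup R)$, padded with zeros. This subgraph has maximum degree at most $\Delta=7n/8$.

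The steps of a closed walk of length $2j$ can be paired so that paired steps flip the same coordinate. Given the start and the pairing, the first step of each pair has at most $\Delta$ options and the second is forced. Hence $\operatorname{tr}B^{2j}\le2^n(2j-1)!!\,\Delta^j$. Odd traces vanish, so $\operatorname{tr}e^{\lambda B}\le2^ne^{\lambda^2\Delta/2}$. Taking $\lambda=0.96\tau/\Delta$ shows that $B$ has at most $2^n\exp(-0.52\,\tau^2/n)$ eigenvalues above $0.96\tau$. By Hoeffding's inequality, $A$ has at most $2\cdot2^n\exp(-2\tau^2/n)$ eigenvalues of absolute value above $2\tau$.

Let $L_R$ consist of the $v$ such that $v$ is orthogonal to those eigenvectors of $B$ and $v_1=\mathbf 1_Rv$ is orthogonal to those eigenvectors of $A$. For $v$ as in the claim, put $v_0=v-v_1$. Then $\langle v_0,Av_0\rangle=\langle v,Bv\rangle$, and
$$0.98\tau\|v\|^2\le\langle v,Av\rangle=\langle v,Bv\rangle+\langle v+v_0,Av_1\rangle\le0.96\tau\|v\|^2+4\tau\|v\|\|v_1\|.$$
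This proves the claim.

Now let $R$ be a quartile whose values span the shortest interval, say $[a-h,a+h]$ with $h>0$. Let $R'$ be a quartile two positions away. The quartile between them spans length at least $2h$, so $|f-a|\ge3h$ on $R'$.

We seek $u\in V_\tau$ such that $u$ vanishes on $E$, $u\in L_{R'}$, and $v=(f-a)^{10}u\in L_R$. These are at most $|E|+6\cdot2^n\exp(-0.52\,\tau^2/n)$ linear conditions. For large $C_0$ this is less than $\dim V_\tau$, so a nonzero $u$ exists. Moreover, $v\in V_{\tau-20k}=V_{0.98\tau}$. Applying the claim to $v$ and then to $u$ gives
$$h^{10}\|u\|\ge\|\mathbf 1_Rv\|\ge\frac{\|v\|}{200}\ge\frac{(3h)^{10}\|\mathbf 1_{R'}u\|}{200}\ge\frac{(3h)^{10}\|u\|}{40000}.$$
This is impossible, since $3^{10}=59049$. ∎

**Theorem 2** (Lower bound for small error). *There are constants $c,\varepsilon_0>0$ such that the following holds for $2^{-n}\le\varepsilon\le\varepsilon_0$. There are a normal PASP of size $\mathrm{poly}(n,1/\varepsilon)$ with $n$ choice atoms and an integer $k\ge c\sqrt{n\log(1/\varepsilon)}$ such that every $\varepsilon$-accurate tie-breaker without extra atoms has, for some selection, more than $2^{k/4}$ active weak constraints of width greater than $k$.*

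*Proof.* Put $j=\lfloor c_1\log(1/\varepsilon)\rfloor$ and $k=\lfloor10^{-4}\sqrt{nj}\rfloor$. Choose $c_1$ and then $\varepsilon_0$ small enough that Lemma 3 applies to $k$ and
$$8\le j\le2^{-13}n,\qquad 60j\le k,\qquad\varepsilon\le2^{-13j}.$$

*The sampler.* Draw independent uniform points $x,z,z_1,\dots,z_{2j}$, independent uniform neighbors $y_1,\dots,y_{2j}$ of $x$, and a uniform $\beta\in\{0,1\}^{2j}$. Output
$$S=\{z\}\cup\{y_i:\beta_i=0\}\cup\{z_i:\beta_i=1\}.$$
Thus $r=2j+1\le4^j$. Choose $D$ as in Lemma 2 with $\delta=2^{-13j}$, so that $\mathcal H$ has size $\mathrm{poly}(n,1/\varepsilon)$.

Suppose the claim fails. Since $r2^{-k/4}\le2^{-13j}$, Lemmas 1 and 2 give a random injective polynomial $f$ of degree at most $k$ with $\mathrm{err}(f)\le3\cdot2^{-13j}$.

*A moment identity.* Let $G(z)$ be the fraction of all points $y$ with $f(y)\ge f(z)$. Let $G_x(z)$ be the same fraction among the neighbors of $x$. Expanding a product of $2j$ differences gives
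$$M(f):=\mathbb E_{x,z}\big(G_x(z)-G(z)\big)^{2j}=4^j\,\mathbb E_\omega\Big[(-1)^{|\beta|}\,\mathbf 1[z=\arg\min\nolimits_Sf]\Big].$$
Let $f_0$ have independent uniform values in $[0,1]$. Its minimizer is uniform on every set, so $\mathbb EM(f)\le\mathbb EM(f_0)+4^j\,\mathrm{err}(f)$.

For $f_0$, condition on $x$, $z$ and $f_0(z)$. Then $G_x(z)-G(z)=\sum_yc_y\mathbf 1[f_0(y)\ge f_0(z)]$, where $\sum c_y=0$, $\sum c_y^2\le1/n$ and $|c_y|\le1/n$. The indicators with $y\ne z$ are independent and identically distributed, so the mean has absolute value at most $1/n$. By Hoeffding's inequality, the central moment of order $2j$ is at most $2\,j!/(2n)^j\le(j/n)^j$. Hence $\mathbb EM(f_0)\le(4j/n)^j$, and we can fix a realization of $f$ with
$$M(f)\le4^j\big((j/n)^j+3\cdot2^{-13j}\big)\le4\cdot2^{-11j}.$$

*Few points are unbalanced.* Let $x$ have fewer than $n/8$ neighbors in a quartile $R$. Take $z$ in the lowest eighth of $R$ and $z'$ in its highest eighth. Then
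$$G(z)-G(z')\ge3/16\quad\text{and}\quad G_x(z)-G_x(z')<1/8.$$
So $|G_x-G|>1/32$ at $z$ or at $z'$. As this holds for every such pair, $|G_x-G|>1/32$ throughout one of the two eighths, which is a fraction $1/32$ of $\Omega$.

The fraction of unbalanced points is therefore at most $32^{2j+1}M(f)\le128\cdot2^{-j}$. By Lemma 3 it is at least $e^{-j/100}$. These bounds are incompatible for $j\ge8$. ∎

### 4.4 Upper Bounds

We identify the answer sets of a world with a set $S\subseteq\Omega$ of assignments to the choice atoms. We first define an ideal random cost and then bound it by a polynomial. Throughout, $0<\eta<1$.

**Lemma 4.** *Consider $N$ distinct pairs $(x_i,c_i)$, where $x_i\in\Omega$ and $c_i$ is a label. Let $M$ count the ordered pairs $i\ne j$ with $c_i=c_j$. Draw $a_1,\dots,a_n$ and one $\phi_c$ per label independently and uniformly from $[0,1)$, and put*
$$W_i=2\operatorname{dist}(\langle a,x_i\rangle-\phi_{c_i},\mathbb Z).$$
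*Say that $i$ wins if $W_j>(1+\eta)W_i$ for all $j\ne i$. Then*
$$\sum_i\Big(\frac1N-\Pr[i\text{ wins}]\Big)_+\le2\eta+\frac{2M}{\eta^3N^2}.$$

*Proof.* The $W_i$ are uniform on $[0,1]$. Two of them with the same label are independent, because $x_i-x_j$ has an entry $\pm1$.

Condition on $W_i=\alpha/(1+\eta)$, where $\alpha\le1$. Let $n_i$ other indices share the label of $i$. One of these has value at most $\alpha$ with probability at most $n_i\alpha$. Given also $a$ and $\phi_{c_i}$, the other labels are independent. For a label carried by $u$ indices, all their values exceed $\alpha$ with probability at least
$$(1-u\alpha)_+\ge(1-\alpha)^u-u(u-1)\alpha^2.$$
Changing one factor in a product of numbers from $[0,1]$ changes the product by no more than it changes that factor. So $i$ wins with conditional probability at least $(1-\alpha)^{N-1}-M\alpha^2-n_i\alpha$.

Integrating over $\alpha\le\min(1,1/(\eta N))$ gives
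$$\Pr[i\text{ wins}]\ge\frac{1-e^{-1/\eta}}{(1+\eta)N}-\frac M{(\eta N)^3}-\frac{n_i}{(\eta N)^2}.$$
The claim follows from $e^{-1/\eta}\le\eta$ and $\sum n_i=M$. ∎

For $0\le u\le\theta\le\pi/2$ with $\theta>0$ we have $\cos u\ge1-u/\theta$. Integration gives $\sin\theta-\sin(\theta/(1+\eta))\ge\theta\eta^2/8$. Consequently, if $i$ wins, then
$$\sin^2(\pi W_j/2)>(1+\eta^2/8)\sin^2(\pi W_i/2)\quad\text{for all }j\ne i.\tag{2}$$

**Lemma 5.** *For each integer $T\ge1$ there is a polynomial $F_T$ of degree $O(T)$ with $F_T(s)\ge\sin^2\pi s$ for all real $s$, and $F_T(s)\le(1+2^{-T})\sin^2\pi s$ for $|s|\le T$.*

*Proof.* Let $d=40(2T+1)$ and $\psi(s)=\prod_{t=-T}^T(s-t)^{40}$. Let $H$ be the Hermite interpolant of $\sin^2\pi s$ at the roots of $\psi$, with multiplicities. The remainder formula gives $|\sin^2\pi s-H(s)|\le(2\pi)^d\psi(s)/d!$ for all real $s$. So $F_T=H+(2\pi)^d\psi/d!$ satisfies the first inequality.

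For $|s|\le T$ we have $\psi(s)\le\operatorname{dist}(s,\mathbb Z)^2(2T)^d\le\frac14(2T)^d\sin^2\pi s$. The relative error is thus at most $(4\pi eT/d)^d\le2^{-d}$. ∎

**Theorem 3** (Upper bound without extra atoms). *For $2^{-n}\le\varepsilon<1$ there is a tie-breaker of width $O(\sqrt{n\log(2/\varepsilon)})$, without extra atoms, that is $\varepsilon$-accurate in every world of every PASP with a given set of $n$ choice atoms.*

*Proof.* Let $\eta=\varepsilon/6$ and $b=\lceil4\log(1/\eta)\rceil$. Label each $x$ by $h(x)$, where $h:\mathbb F_2^n\to\mathbb F_2^b$ is a uniform linear map, and define $W(x)$ as in Lemma 4. For every $S$ we have $\mathbb EM\le\eta^4|S|^2$, so the bound in that lemma averages to at most $4\eta$.

*Centered sums.* Given $a$, independently choose $\tilde a_i\in\{a_i,a_i-1\}$ with mean zero, and let $s(x)=\langle\tilde a,x\rangle$. Then $s(x)\equiv\langle a,x\rangle\pmod1$. For $v\in\mathbb F_2^b$, the bit $\langle v,h(x)\rangle$ is the parity of some coordinates of $x$. Let $s_v(x)$ be the sum of those coordinates with independent random signs.

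Call $x$ *good* if $|s(x)|\le T-1$ and $|s_v(x)|\le T$ for all $v$. By Hoeffding's inequality and a union bound, there is $T=O(\sqrt{n\log(1/\eta)})$ such that $2^{-T}\le\eta^2/8$ and each $x$ is good with probability at least $1-\eta$, *conditionally on* $a$, $h$ and $\phi$.

*The polynomial.* Let $J$, of degree at most $2T$, interpolate $(-1)^t$ on the integers in $[-T,T]$. Define
$$I_c(x)=2^{-b}\sum_v(-1)^{\langle v,c\rangle}J(s_v(x)),$$
$$\gamma(x)=\sum_cI_c(x)F_T(s(x)-\phi_c)+K\sum_v\prod_{t=-T}^T(s_v(x)-t)^2.$$
The degree of $\gamma$ is $O(T)$. If all $|s_v(x)|\le T$, then $I_c(x)=\mathbf 1[h(x)=c]$ and the second sum vanishes. Otherwise that sum is positive, and we take $K$ so large that $\gamma\ge1$ at all such points.

Thus $\gamma\ge\sin^2(\pi W/2)$ everywhere, and $\gamma\le(1+\eta^2/8)\sin^2(\pi W/2)$ at good points. By (2), a good winner is the unique minimizer of $\gamma$ on $S$. Hence, for every $Q\subseteq S$, the minimizer is unique and lies in $Q$ with probability at least $|Q|/|S|-5\eta$.

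*The weak constraints.* This event depends only on which strict inequalities hold among the values of $\gamma$, and there are finitely many such patterns. For each pattern, rounding and scaling give a multilinear polynomial with integer coefficients, of no larger degree, that satisfies its inequalities. Use fresh fair coins to draw the pattern, up to total variation distance $\eta$. For each outcome of the coins and each monomial, write one weak constraint. Its body consists of the outcome and the atoms of the monomial, and its weight is the coefficient. The total error is at most $6\eta=\varepsilon$. ∎

**Theorem 4** (Upper bound with extra atoms). *For fixed $\varepsilon\in(0,1)$, the conclusion of Theorem 3 holds with $m$ extra atoms and width $O(1+\sqrt n/2^m)$.*

*Proof.* Keep $\eta$, $b$, $s$ and $T=O(\sqrt n)$ from the previous proof. If $m<b$, then $2^m$ is bounded and Theorem 3 suffices. Otherwise, let $b$ extra atoms encode a label $c$, and let the others encode in binary an integer $0\le w<2^{m-b}$. Put
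$$R=\lceil T/2^{m-b}\rceil+\lceil\log(8/\eta^2)\rceil,\qquad\gamma(x,c,w)=F_R\big(s(x)-\phi_c+T-(2w+1)R\big).$$
Since $w$ is linear in its digits, $\gamma$ has degree at most $b+O(R)$.

Apply Lemma 4 to all pairs in $S\times\{0,1\}^b$, for which $M\le\eta^4N^2$. The shifts $T-(2w+1)R$ are integers, so $\gamma(x,c,w)\ge\sin^2(\pi W_{x,c}/2)$ for every $w$. If $|s(x)|\le T-1$, some $w$ places the argument of $F_R$ in $[-R,R]$. If moreover $(x,c)$ wins, then by (2) every minimizer has first component $x$.

Summing over $c$ gives error at most $5\eta$. We convert $\gamma$ into weak constraints as before. ∎

**Theorem 5** (Optimal width). *Uniformly for $2^{-n}\le\varepsilon\le1/2$,*
$$\kappa(n,0,\varepsilon)=\Theta\big(\sqrt{n\log(1/\varepsilon)}\big).$$
*For each fixed $\varepsilon\in(0,1)$, uniformly in $m$,*
$$\kappa(n,m,\varepsilon)=\Theta\big(1+\sqrt n/2^m\big).$$

*Proof.* The second statement combines Theorems 1 and 4. For the first, Theorem 3 gives the upper bound. The lower bound is Theorem 2 when $\varepsilon\le\varepsilon_0$, and Theorem 1 with error $1/2$ otherwise. ∎

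## 5 Extensions of the Lower Bounds

### 5.1 Auxiliary Definitions

Encodings often define intermediate atoms before penalizing them. A bounded number of layers of such definitions does not give polynomial size.

**Theorem 6.** *Fix $\varepsilon\in(0,1)$ and $d\ge1$. Allow tie-breakers without extra atoms to share tuples among weak constraints, and to define fresh atoms by at most $d$ layers of non-recursive, aggregate-free normal rules. For the programs of Theorem 1, $\varepsilon$-accuracy still requires total size $\exp(n^{\Omega(1/d)})$.*

*Proof.* Let the size be $s$, and take $q$ and $r$ from the proof of Theorem 1. Once the fresh facts are drawn, whether a given tuple is paid is computed from $(\sigma,x)$ by a circuit of depth $O(d)$ and size $O(s)$. Apply Fact 4 to each of these circuits with $\delta=1/(qrs)$, and take the weighted sum.

The result has degree $(\log s)^{O(d)}$. With probability at least $1-1/q$ it equals the true cost on all answer sets of the world, so its error is at most $\varepsilon+1/q$. By (1), its degree is $\Omega(\sqrt n)$. ∎

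### 5.2 Programs of Constant Pathwidth

The program $\mathcal H$ hides a computation in positive loops. If accuracy is required in every world, neither such loops nor a complex structure are needed. Recall that a program is *tight* if it has no positive loops. Pathwidth refers to the graph joining atoms that occur in a common rule.

**Theorem 7.** *There are tight PASPs, consisting of normal rules and constraints, with $O(n)$ choice atoms, size $O(n^2)$ and constant pathwidth, that have the following property. For fixed $\varepsilon<1/8$, every tie-breaker without extra atoms that is $\varepsilon$-accurate in every world has width $\Omega(\sqrt n)$.*

*Proof.* For $1\le g,i\le n$, three probabilistic facts encode a sign $\alpha_{g,i}\in\{\pm1\}$ and an offset $c_{g,i}\in\mathbb F_3$. The program guesses an atom $on$. If $on$ is false, it derives nothing further, which gives one answer set $z$. If $on$ is true, then for each $g$ it guesses $v_{g,1}\in\mathbb F_3$, derives
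$$v_{g,i+1}=\alpha_{g,i}v_{g,i}+c_{g,i},$$
and requires $v_{g,n+1}=v_{g,1}$. Each $v_{g,i}$ is represented by three atoms. Bags containing $on$, $v_{g,1}$ and the atoms of one step give constant pathwidth.

A *block* $u_g=(\alpha_g,c_g,v_g)$ has law $\mu_\pm$ if $\alpha_g$ is uniform subject to $\prod_i\alpha_{g,i}=\pm1$, the values $v_{g,1},\dots,v_{g,n}$ are independent and uniform, and the offsets are those that make $v_g$ a solution, in a fixed encoding. Under $\mu_-$ the equations have exactly one solution. Under $\mu_+$ they have three, obtained by shifting $v_{g,1}$, and each of the three blocks has law $\mu_+$.

Let the tie-breaker have width at most $k\ge1$. Draw its fresh facts and make its cost injective. Blocks $u=(u_1,\dots,u_n)$ specify a world and an answer set containing $on$. Let $\Phi(u)$ be the sign of its cost minus the cost of $z$.

Draw the blocks of $u$ independently from $\mu_-$ and pick $g$ uniformly. Resampling $u_g$ from $\mu_-$ changes $\Phi$ with probability at most $8k/\sqrt n$. Indeed, draw two samples for each block and let a fair bit select between them. Each atom depends on at most one bit, so Fact 2 applies.

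Resampling from $\mu_+$ instead changes this probability by $O(k/\sqrt n)$. To see this, fix $u$ and the new $v_g$. Each atom then depends on at most one of the new signs, so Fact 1 applies.

The world of $u$ has two answer sets, so $z$ is the minimizer with probability at least $1/2-\varepsilon$. After resampling from $\mu_+$ it has four, so this probability is at most $1/4+\varepsilon$. Yet all three comparisons with $z$ agree with $\Phi(u)$, except with probability $O(k/\sqrt n)$. Hence $1/4-2\varepsilon=O(k/\sqrt n)$. ∎

## 6 Related Work

**Semantics and Succinctness.** Azzolini et al. (2026) reach the endpoints of the credal interval one query at a time. Lee and Yang (2017) relate weak constraints to the most probable models of LPMLN. Our question concerns the entire distribution. The program $\mathcal H$ uses saturation (Eiter and Gottlob 1995), together with the idea of Lifschitz and Razborov (2006) that the stability condition can evaluate a circuit. Hiding bits in parities follows leakage-resilient computation (Faust et al. 2010).

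**Sampling by Optimization.** The closest work is perturb-and-MAP (Papandreou and Yuille 2011). One independent Gumbel variable per assignment gives exact samples, at width $n$ in our terms. Low-order perturbations give bounds on partition functions and samplers that make repeated optimization calls (Hazan et al. 2013; Balog et al. 2017). These papers analyze particular perturbations. Our lower bounds cover arbitrary correlated weights that may depend on the program and on the world. Sampling with parity constraints (Gomes et al. 2006) uses constructs outside Definition 1. The obstruction caused by near-duplicate alternatives recalls the example of Debreu (1960) in choice theory.

**Hashing and Polynomials.** The upper bounds construct a total variation version of min-wise independence (Broder et al. 2000), with real degree as the resource. Dahlgaard and Thorup (2014) analyze minima by splitting keys into randomly shifted groups, as Lemma 4 does. The use of several phases in Theorem 4 resembles multi-probe consistent hashing (Appleton and O'Reilly 2015). Interpolating parity on a central window, and multiplying by a polynomial that vanishes on an exceptional set, are classical devices (Aspnes et al. 1994; Smolensky 1993). Lemma 3 combines the latter with an eigenvalue count.

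## 7 Conclusion

We determined, up to constant factors, the worst-case width that ground, aggregate-free weak constraints with distinct tuples need to turn the credal semantics into the smProbLog semantics. The bounds hold even for weak constraints that are designed for the program and read its world. For fixed error, explicit programs of polynomial size require $2^{\Omega(\sqrt n)}$ of them, while about $\frac12\log n$ extra free atoms make constant width sufficient.

Two questions remain open: the optimal width when $m$ and $\varepsilon$ vary together, and whether Theorem 7 holds when accuracy is required only on average over worlds.
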